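\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\chbar}{\overline{\mathrm{CH}}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
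\DeclareMathOperator{\hull}{fill}
\DeclareMathOperator{\intr}{int}

\title{What Infinitely Deep Residual Flows Represent:\\ A Baire Theorem for Flow Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the maps that a continuous-time residual network computes exactly when its time horizon is infinite. Take any control family on $\R^n$, $n\ge2$, that satisfies the conditions of Li, Lin and Shen for approximation in $L^p$. A map $F$ is the limit, at every input, of the flow of a single control if and only if, for each $\varepsilon>0$, $\R^n$ is a countable union of compact sets with connected complement on each of which $F$ varies by at most $\varepsilon$. Every continuous map qualifies, with no added dimension and no exceptional set. Some maps of Baire class one do not, and one added dimension yields exactly that class. We also show that the covering condition on the terminal map suffices for exact representation of scalar targets, and fails to suffice for vector targets.
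\end{abstract}

\section{Introduction and Problem Formulation}

A residual network with many small layers is close to the flow of a controlled differential equation, with time in the role of depth~\cite{E}. In this framework, Li, Lin and Shen~\cite{LLS} proved that very small families of vector fields generate flows that are dense in $L^p$.

They draw a distinction between approximating a map and representing it. At a finite horizon the two are far apart. A flow map is an orientation-preserving homeomorphism, so it cannot be a reflection or a fold, and it cannot even be uniformly close to one. Their theorem therefore allows a small set of inputs on which the error is large, and it uses a new network for each accuracy. In this paper we ask what remains of the distinction when one network is allowed to run forever.

\subsection{The Dynamical Systems Setting}

Throughout, $n\ge2$ and the \emph{control family} $\Fcal$ is a set of globally Lipschitz maps $\R^n\to\R^n$. We make the two assumptions of~\cite[Theorem 2.3]{LLS}.
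\begin{enumerate}
\item[(A1)] \emph{Restricted affine invariance.} If $f\in\Fcal$, then $Df(A\cdot+b)\in\Fcal$ for all $b\in\R^n$, all diagonal $D$ with entries in $\{0,\pm1\}$, and all diagonal $A$ with entries in $[0,1]$.
\item[(A2)] \emph{Well function.} The closure $\chbar(\Fcal)$ of the convex hull of $\Fcal$, under uniform convergence on compact sets, contains a Lipschitz map $h$ such that $\Omega_i\subset\{h_i=0\}\subset\overline{\Omega}_i$ for some nonempty bounded open convex sets $\Omega_1,\dots,\Omega_n$.
\end{enumerate}
Negative entries of $A$ are also allowed in~\cite{LLS}, but we will not need them.

A \emph{control} is a piecewise constant map $[0,\infty)\ni t\mapsto f_t\in\Fcal$ with finitely many switches in each bounded interval. Its flow is $\varphi_t(x)=z(t)$, where
\begin{equation}\label{eq:ode}
\dot z(t)=f_t(z(t)),\qquad z(0)=x.
\end{equation}
The discrete counterpart is an infinite residual network
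\begin{equation}\label{eq:resnet}
z_{l+1}=z_l+\tau_lf_l(z_l),\qquad z_0=x,\qquad f_l\in\Fcal,\quad \tau_l>0,\quad \tau_l\lip(f_l)<1.
\end{equation}
The last condition makes each layer a homeomorphism. In both models the output is read through a fixed \emph{terminal map} $g:\R^n\to\R^m$.

\subsection{The Problem of Representation}

We say that a control \emph{represents} $F:\R^n\to\R^m$ through $g$ if
\begin{equation}
\lim_{t\to\infty}g(\varphi_t(x))=F(x)\qquad\text{for every }x\in\R^n.
\end{equation}
The maps represented through $g=\id$ form the \emph{attainable set at infinite horizon}, $\Acal_\Fcal(\infty)$. Our problem is to identify it.

Density in $L^p$ gives a sequence of flow maps converging almost everywhere, but it does not answer this question. In the construction of~\cite{LLS}, the error is uncontrolled in the gaps between small cubes. These gaps have interior and become dense as the grid is refined. By the Baire category theorem, a generic input lies in infinitely many of them, however thin they are. Moreover, we need the approximants to lie on one trajectory of~\eqref{eq:ode}, and we need convergence at all intermediate times.

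There is one evident restriction: a represented map is of \emph{Baire class one}, that is, a pointwise limit of continuous maps. We will see that there is exactly one more, a form of the maximum principle, and that continuous maps always satisfy it.

\section{Main Results and Implications}

We first state the results and give examples. We then compare them with earlier work in classical approximation theory, deep learning and control.

\subsection{Notation}

\begin{enumerate}
\item $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $\overline B(x,r)$ is a closed Euclidean ball. The flow of a single vector field $v$ is $\varphi^v_t$.
\item A \emph{cube} is either closed, $\prod_i[a_i,a_i+r]$, or half-open, $\prod_i[a_i,a_i+r)$, with $r>0$. A \emph{homothety} is a map $x\mapsto\lambda x+c$ with $\lambda>0$.
\item For compact $C\subset\R^n$, $\hull(C)$ is the union of $C$ and the bounded components of $\R^n\setminus C$.
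\item ``Near $A$'' means on an open neighborhood of $A$. Countable families may be finite.
\end{enumerate}

\subsection{Representation Results}

\begin{definition}[Full Sets and Solid Maps]
A compact set $L\subset\R^n$ is \emph{full} if $\R^n\setminus L$ is connected. A map $F:\R^n\to\R^m$ is \emph{solid} if, for every $\varepsilon>0$, $\R^n$ is a countable union of full compact sets $L$ with $\diam F(L)\le\varepsilon$.
\end{definition}

\begin{theorem}[Characterization of Representable Maps]\label{thm:main}
Let $g:\R^n\to\R^m$ be affine and surjective. For any map $F:\R^n\to\R^m$, the following are equivalent.
\begin{enumerate}
\item Some control represents $F$ through $g$.
\item Some network~\eqref{eq:resnet} satisfies $g(z_l)\to F(x)$ for every input $x$.
\item There are homeomorphisms $\psi_k$ of $\R^n$ with $g(\psi_k(x))\to F(x)$ for every $x$.
\item $F$ is solid.
\item Every nonempty closed set $C\subset\R^n$ contains a point $x$ such that
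\[
\lim_{r\to0}\ \diam F\big(\hull(C\cap\overline B(x,r))\big)=0 .
\]
\end{enumerate}
In particular, $\Acal_\Fcal(\infty)$ is the set of solid maps $\R^n\to\R^n$, and does not depend on $\Fcal$.
\end{theorem}

Closed cubes are full, so continuous maps are solid. This gives the following universality statement.

\begin{corollary}[Exact Universal Representation]\label{cor:cont}
Every continuous $F:\R^n\to\R^n$ belongs to $\Acal_\Fcal(\infty)$. For each compact $K$, there is also a control whose flow converges to $F$ at every point of $K$ and is bounded on $[0,\infty)\times K$. For this one control,
\[
\|\varphi_t-F\|_{L^p(\mu)}\to0\qquad\text{for every finite Borel measure $\mu$ on $K$ and every }p\in[1,\infty).
\]
\end{corollary}

Not every map of Baire class one is solid (Example~\ref{ex:carpet}). The gap can be closed in two ways.

\begin{corollary}[One More Dimension, or One More Flow]\label{cor:baire}
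Let $F:\R^n\to\R^n$.
\begin{enumerate}
\item Take a control family on $\R^{n+1}$ satisfying (A1) and (A2), and an affine surjection $g:\R^{n+1}\to\R^n$. There is a control with $g(\varphi_t(x,0))\to F(x)$ for every $x$ if and only if $F$ is of Baire class one.
\item If $F$ is of Baire class one, it is a composition of two members of $\Acal_\Fcal(\infty)$.
\end{enumerate}
\end{corollary}

For approximation in $L^p$, a Lipschitz terminal map need only satisfy the covering condition $F(K)\subset g(\R^n)$ of~\cite{LLS}. Whether this suffices for representation depends on the number of outputs.

\begin{theorem}[The Covering Condition]\label{thm:terminal}
\leavevmode
\begin{enumerate}
\item Let $K\subset\R^n$ be compact, and let $F:K\to\R$ and $g:\R^n\to\R$ be continuous with $F(K)\subset g(\R^n)$. Then some control satisfies $g(\varphi_t(x))\to F(x)$ for every $x\in K$.
\item There are a Lipschitz, piecewise linear surjection $g:\R^n\to\R^2$ and a continuous $F:[0,1]^n\to\R^2$ such that no sequence of homeomorphisms $\psi_k$ of $\R^n$ satisfies $g\circ\psi_k\to F$ pointwise on $[0,1]^n$.
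\end{enumerate}
\end{theorem}

\begin{example}[ReLU Networks]
The fields $z\mapsto v\,\relu(wz_j+b)\,e_i$, with $|v|,|w|\le1$, $b\in\R$ and $1\le i,j\le n$, satisfy (A1). The average of the $2n^2$ fields $\relu(\pm z_j-1)e_i$ is a well function. Hence every continuous map $\R^n\to\R^n$ is computed exactly, at every input, by an infinite network of invertible one-neuron layers, each of which reads one coordinate and changes one coordinate.
\end{example}

\begin{example}[Classifiers]\label{ex:class}
A map with finitely many values is solid exactly when each of its level sets is a countable union of full compact sets. Open sets are such unions. So are $C^1$ submanifolds, since the graph of a continuous map over a lower-dimensional closed cube is the image of a convex set under a homeomorphism of $\R^n$. Every classifier with semialgebraic classes is therefore representable, including its values on the class boundaries.

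For instance, let $F$ be the indicator of the closed unit ball and let $g$ be a nonzero linear functional. At no finite time does thresholding $g\circ\varphi_t$ at $1/2$ classify all inputs correctly, because $g\circ\varphi_t$ has no local maximum. Yet for a suitable control, each input is classified correctly from some time onward.
\end{example}

\begin{example}[The Sierpi\'nski Carpet]\label{ex:carpet}
Divide $[0,1]^n$ into $3^n$ equal closed cubes, delete the interior of the central one, and repeat in each of the $3^n-1$ retained cubes. Call the deleted open cubes \emph{holes}, and let $S$ be the compact set that remains. The boundary of each retained cube lies in $S$, and every nonempty relatively open subset of $S$ contains such a boundary. The Baire category theorem thus gives:
\begin{equation}\label{eq:carpet}
\begin{gathered}
\text{if countably many closed sets cover $S$,}\\
\text{one of them contains $\partial Q$ for some retained cube $Q$.}
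\end{gathered}
\end{equation}
A full set containing $\partial Q$ contains $Q$, and hence a hole. So the indicator of $S$ is not solid, although it is the pointwise limit of the continuous functions $e^{-k\dist(\cdot,S)}$. By Corollary~\ref{cor:baire}, $\Acal_\Fcal(\infty)$ is not closed under composition.
\end{example}

\begin{remark}
No rate can be added to Corollary~\ref{cor:cont}, even with a constant depending on the input. Let $F$ be a reflection, take any control, and let $0<r(t)\to0$. For each integer $M$, the set
\[
\{x:|\varphi_t(x)-F(x)|\le Mr(t)\text{ for all }t\ge M\}
\]
is closed. If it contained a closed ball, $\varphi_t$ would converge uniformly to $F$ there. For large $t$ its degree on that ball, at the reflected center, would be $-1$, which is impossible for a flow map. Hence the inputs with error $O(r(t))$ form a meagre set.
\end{remark}

\subsection{Pointwise Limits in Classical Approximation Theory}

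Deleting the word ``full'' from the definition of a solid map gives Lebesgue's characterization of Baire class one. Deleting ``$\hull$'' from condition 5 gives Baire's characterization by points of continuity; see~\cite[Section 24]{Kechris}. Theorem~\ref{thm:main} is the version of these theorems in which continuous maps are replaced by homeomorphisms. To our knowledge, the equivalence of conditions 3 and 4 is new even as a statement of topology. By contrast, uniform limits of homeomorphisms of a closed manifold have connected fibers~\cite{Siebenmann}.

The closest classical analogues concern pointwise limits of complex polynomials~\cite{HR,Lavrentieff} and of harmonic functions~\cite{Lukes}, where compact sets with connected complement also play a central part. We borrow from that subject the use of category for necessity, and the device of slits that move so as to miss each fixed point eventually. Those theories are linear and rest on theorems of Runge type. Here we can only compose, and we need a different construction.

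\subsection{Approximation Theory of Deep Neural Networks}

Existing universality theorems for invertible flows each give up something. Some allow arbitrary continuous targets and measure the error in $L^p$~\cite{BG,LLS,RZ,CLLS1}. Others use the uniform norm and restrict the target, typically to a diffeomorphism~\cite{AS,TG,DC}. For one nonlinear field with full affine control, Cai and Tai~\cite{CT} recently gave a necessary and sufficient condition for this kind of universality. Cheng, Li, Lin and Shen~\cite{CLLS2} identified the minimal time to reach a diffeomorphism with a sub-Finsler distance. A third group of results enlarges the state space~\cite{ZGUA,TG,CT}, which avoids the topological obstructions described in~\cite{DDT,Johnson,ZGUA,KKW}.

Corollary~\ref{cor:cont} keeps all continuous targets, all inputs and the original dimension. It contains the $L^p$ density of flow maps proved in~\cite{LLS}, under the same hypotheses, with a control that depends neither on the accuracy nor on the input distribution. Our necessity proof uses the maximum principle behind several of the known obstructions, and Theorem~\ref{thm:main} shows exactly how much of it survives at infinite depth. Xu and Zhang~\cite{XZ} gave conditions on the weights under which an infinitely deep ReLU network converges pointwise. We address the complementary question of which limits occur.

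\subsection{Control Theory and Dynamical Systems}

Ensemble controllability concerns steering many initial states with one control. Finitely many distinct points can be steered exactly~\cite{CLT,AS,CLLS1}, and the steering of finitely many disjoint convex cells into small balls is studied in~\cite{ALZ,LLZ}. Theorem~\ref{thm:main} settles exact asymptotic controllability of the ensemble of all initial states under (A1) and (A2).

Approximate tracking of a path over a bounded time interval is a familiar idea~\cite{SL,AS}, and Lemma~\ref{lem:dense} is a version of it. Over an infinite interval, later motion may amplify an early error without bound, so errors must be removed as well as kept small. Proposition~\ref{prop:track} does this for vector fields that are only Lipschitz.

\section{Preliminaries}

We first develop a tool for moving countably many cubes by a smooth motion. We then show that any smooth motion can be followed forever by a control.

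\subsection{Full Sets and Isotopies}

\begin{lemma}\label{lem:full}
\leavevmode
\begin{enumerate}
\item Compact convex sets are full, and so is the intersection of two full sets. For compact $C$, $\hull(C)$ is the smallest full set containing $C$.
\item If $O$ is open and connected and $L\subset O$ is full, then $O\setminus L$ is connected.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $n\ge2$, the complement of a compact set has exactly one unbounded component. Part 1 follows directly. For part 2, the Mayer--Vietoris sequence of the open cover $\R^n=O\cup(\R^n\setminus L)$ contains the exact segment
\[
0=H_1(\R^n)\to\widetilde H_0(O\setminus L)\to\widetilde H_0(O)\oplus\widetilde H_0(\R^n\setminus L)=0.\qedhere
\]
\end{proof}

An \emph{isotopy supported in} an open set $O$ is a family $(\Phi_t)_{t\in\R}$ of diffeomorphisms of $\R^n$ with three properties: it is smooth in $(t,x)$; $\Phi_t=\id$ for $t\le0$; and for each $T$, all $\Phi_t$ with $t\le T$ equal the identity outside one compact subset of $O$. Such an isotopy fixes each point outside $O$ and maps each component of $O$ onto itself. When $O$ is not mentioned, $O=\R^n$.

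Motions defined on bounded time intervals will be run one after another, after reparametrizing them to be constant near their endpoints. Given isotopies $\Phi^0,\Phi^1,\dots$, we also use their \emph{staggered composition}
\begin{equation}\label{eq:stagger}
\Phi_t=\cdots\circ\Phi^2_{t-2}\circ\Phi^1_{t-1}\circ\Phi^0_t .
\end{equation}
This is an isotopy, because only finitely many factors are nontrivial up to any given time.

We use the disc theorem of Palais and Cerf~\cite[Chapter 8, Theorem 3.1]{Hirsch}: any two orientation-preserving smooth embeddings of a closed $n$-ball in a connected open set $O\subset\R^n$ are carried one to the other by an isotopy supported in $O$. We need the following relative form.

\begin{lemma}\label{lem:disc}
Let $O$ be open and connected, and let $A\subset B$ be compact convex sets, with $A$ possibly empty. Let $G,H$ be orientation-preserving diffeomorphisms of $\R^n$ that agree near $A$ and map $B$ into $O$. Then there is an isotopy $\Theta$ supported in $O\setminus H(A)$ with $\Theta_1\circ G=H$ near $B$.
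\end{lemma}

\begin{proof}
If $A$ is empty, apply the disc theorem to a small ball around a point $a\in B$. This reduces the problem to the case $A=\{a\}$.

So let $a\in A$, and let $N$ be a convex open neighborhood of $A$ on which $G=H$. Choose a smooth $\chi\ge0$ that equals $1$ on $B\setminus N$ and has compact support in $(G^{-1}(O)\cap H^{-1}(O))\setminus A$. The flow $c_s$ of the field $\chi(x)(a-x)$ moves points along segments toward $a$. It maps each of $B$ and $N$ into itself, and on $B\setminus N$ it decreases the distance to $a$ exponentially. Hence $c_T(B)\subset N$ for some $T$. Put
\[
\Theta_s=(H\circ c_{sT}^{-1}\circ H^{-1})\circ(G\circ c_{sT}\circ G^{-1}),\qquad 0\le s\le1.
\]
Since $G(A)=H(A)$, both factors are supported in $O\setminus H(A)$. On the neighborhood $c_T^{-1}(N)$ of $B$ we have $\Theta_1\circ G=H$.
\end{proof}

The next lemma can tear adjacent half-open cubes apart. Its proof exhausts them by the shrunken cubes used in~\cite{LLS}.

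\begin{lemma}[Placement of Cubes]\label{lem:place}
Let $O$ be open, and let $P_1,P_2,\dots$ be countably many pairwise disjoint cubes. Let $H_i$ be homotheties such that the cubes $H_i(P_i)$ are pairwise disjoint and, for each $i$, $P_i$ and $H_i(P_i)$ lie in the same component of $O$. Then there is an isotopy $\Theta$ supported in $O$ such that, for each $i$ and $x\in P_i$,
\[
\Theta_t(x)=H_i(x)\qquad\text{for all sufficiently large }t.
\]
If $P_i$ is closed, the threshold for $t$ is the same for all $x\in P_i$.
\end{lemma}

\begin{proof}
Write $P_i$ as an increasing union of closed cubes $P_{i,l}$, $l\ge1$, taking $P_{i,l}=P_i$ if $P_i$ is closed. Set $P_{i,0}=\emptyset$. List the pairs $(i,l)$, $l\ge1$, so that $l$ increases for each fixed $i$. We treat one pair in each unit of time.

Let $A_j$ be the largest of the sets $P_{j,l}$ treated so far, or the empty set if there is none. Only finitely many $A_j$ are nonempty. Suppose inductively that the diffeomorphism $G$ reached so far agrees with $H_j$ near $A_j$ for every $j$.

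Let $(i,l)$ be the next pair, let $U$ be the component of $O$ containing $P_i$, and put
\[
U'=U\setminus\bigcup_{j\ne i}H_j(A_j).
\]
The sets $H_j(A_j)$ are disjoint, compact and convex, and each lies in $U$ or misses it. So $U'$ is connected by Lemma~\ref{lem:full}. It contains $H_i(P_{i,l})$ by hypothesis. It contains $G(P_{i,l})$ because $G$ is injective, $G(U)=U$ and $G(A_j)=H_j(A_j)$.

Apply Lemma~\ref{lem:disc} in $U'$ to $G$, $H_i$ and $P_{i,l-1}\subset P_{i,l}$, and continue the motion with the resulting isotopy. That isotopy is the identity near every $H_j(A_j)$, including $j=i$. Thus the points already placed never move again, and the induction continues with $A_i=P_{i,l}$.
\end{proof}

\subsection{From Isotopies to Controls}

\begin{proposition}[Tracking over an Infinite Horizon]\label{prop:track}
Let $\Phi$ be an isotopy and let $\eta_0,\eta_1,\dots>0$. There are a control and times $0=T_0<T_1<\cdots\to\infty$ such that, for each $k$ and $t\in[T_k,T_{k+1}]$, some $\theta\in[k,k+1]$ satisfies
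\[
|\varphi_t(x)-\Phi_\theta(x)|\le\eta_k\qquad\text{for all }|x|\le k.
\]
The same holds for the maps $x\mapsto z_l$ of a network~\eqref{eq:resnet}, with the layer index in place of $t$.
\end{proposition}

We first treat bounded time intervals. With the topology of uniform convergence on compact sets, the homeomorphisms of $\R^n$ form a topological group~\cite{Arens}. A \emph{path} is a continuous map $[0,1]\ni s\mapsto P_s$ into this group. Paths again form a topological group, under composition for each $s$ and uniform convergence on the sets $[0,1]\times K$ with $K$ compact. Let $\Pcal$ be the closure of the subgroup of smooth paths of diffeomorphisms. Then $\Pcal$ is a group. Together with $P$, it contains the reversed path $P_{1-s}$ and the constant path $P_0$.

A \emph{control path} is a path of the form
\[
C_s=\varphi^{f_r}_{\tau_r(s)}\circ\cdots\circ\varphi^{f_1}_{\tau_1(s)},\qquad f_i\in\Fcal,
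\]
where the continuous nondecreasing functions $\tau_i$ start at $0$ and increase one after another. It is a reparametrized initial piece of the flow of a control. An \emph{Euler path} has the same form, with factors $\id+\tau_i(s)f_i$ and $\tau_i(1)\lip(f_i)<1$. Mollifying the $f_i$ and $\tau_i$ shows that both kinds of path lie in $\Pcal$.

\begin{lemma}\label{lem:dense}
Every $P\in\Pcal$ with $P_0=\id$ is a limit of control paths, and also of Euler paths.
\end{lemma}

\begin{proof}
Control paths are limits of Euler paths by the convergence of Euler's method. So it suffices to show that $P$ lies in the closure $\Ccal$ of the control paths. If smooth paths $Q$ converge to $P$, so do the paths $Q_s\circ Q_0^{-1}$. We may therefore assume that $P$ is smooth. By continuity of composition, running two members of $\Ccal$ one after another gives a member of $\Ccal$.

\emph{Step 1: sums and limits.} Let $\Vcal$ be the set of globally Lipschitz fields $v$ such that $s\mapsto\varphi^v_{sT}$ lies in $\Ccal$ for every $T\in\R$. It contains $\Fcal$, since $-\Fcal=\Fcal$, and it is closed under scalar multiples. For Lipschitz $v,w$ we have
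\[
\varphi^w_\tau\circ\varphi^v_\tau=\varphi^{v+w}_\tau+O(\tau^2)
\]
on compact sets, and each of the two factors moves points by $O(\tau)$. By Gr\"onwall's inequality, rapid alternation between $v$ and $w$ approximates the whole flow path of $v+w$. Thus $\Vcal$ is a linear space. The same inequality shows that a Lipschitz field belongs to $\Vcal$ if it is a locally uniform limit of members of $\Vcal$. This step is the path version of the convex hull argument of~\cite{LLS}.

\emph{Step 2: functions of one coordinate.} Fix $i,j$ and $b\in\Omega_i$, and put $\sigma(r)=h_i(b+re_j)$. By (A1) and (A2), the fields $\sigma(ax_j+c)e_i$, with $a\in[0,1]$ and $c\in\R$, lie in $\chbar(\Fcal)$ and hence in $\Vcal$.

We now use the argument of~\cite{Leshno}. The function $\sigma$ vanishes near $0$ but not identically. The same is true of a sufficiently narrow mollification $\tilde\sigma$, which is therefore not a polynomial. The closed span in $C(\R)$ of the functions $\sigma(ar+c)$ contains every $\tilde\sigma(ar+c)$. Taking $k$-th forward differences in $a$ at $a=0$ shows that it contains $r^k\tilde\sigma^{(k)}(c)$ for all $k$ and $c$. It thus contains all polynomials, and equals $C(\R)$.

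Hence $u(x_j)e_i\in\Vcal$ for every Lipschitz $u:\R\to\R$. In particular, $\Vcal$ contains all linear fields and all fields $u(x_1)a$ with $a\in\R^n$.

\emph{Step 3: general paths.} Fix a compact $K$ and $0<\eta<1$. Choose $R$ with $|P_s(x)|\le R-1$ on $[0,1]\times K$, and then $\delta>0$ with $(e^\delta-1)R<\eta$. Consider the fields
\begin{equation}\label{eq:ridge}
v(x)=u\big((e^Xx)_1\big)\,a,\qquad X\in\R^{n\times n},\ \|X\|<\delta,\quad a\in\R^n,\quad u\text{ Lipschitz}.
\end{equation}
The first rows $w$ of these matrices $e^X$ cover a neighborhood of $e_1$. The corresponding powers $(w\cdot x)^k$ span the homogeneous polynomials of degree $k$, as one sees by differentiating in $w$. So finite sums of fields~\eqref{eq:ridge} are dense in $C(\overline B(0,R),\R^n)$.

The path $P$ is the flow of the smooth time-dependent field $(\partial_sP_s)\circ P_s^{-1}$. Approximate this field on $\overline B(0,R)$ by one that is piecewise constant in time and whose values are such sums. Then split each sum as in Step 1. We obtain a path $P'$, within $\eta$ of $P$ on $[0,1]\times K$, that follows finitely many fields~\eqref{eq:ridge} in succession.

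Consider a piece of $P'$ that follows $v$ for time $\tau$. The field $v'(y)=u(y_1)e^Xa$ lies in $\Vcal$, and
\[
\varphi^{v'}_t\circ e^X=e^X\circ\varphi^v_t.
\]
Replace the piece by three: follow $x\mapsto Xx$ for time $1$, then $v'$ for time $\tau$, then $x\mapsto-Xx$ for time $1$. The endpoint is exactly the same, so these replacements cause no accumulation of error. In between, each trajectory from $K$ stays within $(e^\delta-1)R<\eta$ of the original one, provided the original pauses during the first and third legs. Give those legs sufficiently short parameter intervals. The result is a member of $\Ccal$ within $3\eta$ of $P$ on $[0,1]\times K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
The idea is to record the error made in each stage as a path, and to retrace that path backwards during the next stage. Choose $\delta_k>0$ such that
\[
|\Phi_\theta(y)-\Phi_\theta(x)|\le\eta_k/2\qquad\text{whenever }|x|\le k,\ |y-x|\le\delta_k,\ \theta\in[k,k+1].
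\]
Suppose the control is defined up to time $T_k$, and that there is $R^k\in\Pcal$ with
\begin{equation}\label{eq:invariant}
R^k_0=\Phi_k^{-1}\circ\varphi_{T_k},\qquad R^k_1=\id,\qquad |R^k_s(x)-x|\le\delta_k\quad(|x|\le k,\ 0\le s\le1).
\end{equation}
For $k=0$ we take the constant path $\id$.

The path $P_s=\Phi_{k+s}\circ R^k_s$ lies in $\Pcal$ and runs from $\varphi_{T_k}$ to $\Phi_{k+1}$. Apply Lemma~\ref{lem:dense} to $P_s\circ P_0^{-1}$. Since the group operations are continuous, there is a control path $C$ such that $\psi_s=C_s\circ\varphi_{T_k}$ satisfies
\[
|\psi_s(x)-P_s(x)|\le\eta_k/2,\qquad |P_s^{-1}(\psi_s(x))-x|\le\delta_{k+1}\qquad(|x|\le k+1,\ 0\le s\le1).
\]
Extend the control by that of $C$, followed by the field $0\in\Fcal$ for one unit of time. Call the final time $T_{k+1}$.

For $t\in[T_k,T_{k+1}]$ we have $\varphi_t=\psi_s$ for some $s$, and $|\psi_s(x)-\Phi_{k+s}(x)|\le\eta_k$ for $|x|\le k$. Moreover,
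\[
R^{k+1}_s=P_{1-s}^{-1}\circ\psi_{1-s}
\]
lies in $\Pcal$ and satisfies~\eqref{eq:invariant} for $k+1$. This completes the induction. Using Euler paths in place of control paths proves the discrete statement.
\end{proof}

\section{Proof of Main Results}

We begin with the obstruction, and then construct an isotopy converging to a given solid map. Terminal maps and the two corollaries are treated last.

\subsection{Necessity and the Local Criterion}

In Theorem~\ref{thm:main}, each of conditions 1 and 2 implies condition 3, since the maps involved are homeomorphisms.

\begin{proof}[Proof that 3 implies 4]
Fix $\varepsilon>0$. For each closed ball $D\subset\R^m$ with rational center and diameter $\varepsilon$, and each integer $l\ge1$, put
\[
L=\{x:|x|\le l,\ g(\psi_k(x))\in D\text{ for all }k\ge l\}.
\]
These countably many compact sets cover $\R^n$, and $F(L)\subset D$. We claim that each is full.

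Otherwise $\R^n\setminus L$ has a bounded component $V$, and $\partial V\subset L$. For any nonzero linear functional $\xi$ on $\R^m$, the function $\xi\circ g\circ\psi_k$ is an open map, so its maximum over $\overline V$ is attained on $\partial V$. Since $D$ is closed and convex, $g(\psi_k(V))\subset D$ for all $k\ge l$. Also $|x|\le l$ on $V$, since this holds on $\partial V$. Thus $V\subset L$, a contradiction.
\end{proof}

\begin{proof}[Proof that 4 and 5 are equivalent]
Let $F$ be solid and let $C$ be nonempty and closed. For each $j$, cover $\R^n$ by full sets $L_{j,i}$ with $\diam F(L_{j,i})\le1/j$. By the Baire category theorem, the union over $i$ of the interiors of $C\cap L_{j,i}$ relative to $C$ is dense and open in $C$. So some $x\in C$ lies in this union for every $j$. For each $j$ and all small $r$, the set $C\cap\overline B(x,r)$ lies in some $L_{j,i}$. So does its fill, by Lemma~\ref{lem:full}. This is condition 5.

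Conversely, assume condition 5 and fix $\varepsilon>0$. Call an open set \emph{good} if it can be covered by countably many full sets $L$ with $\diam F(L)\le\varepsilon$. The union $U$ of all good sets is good, by the Lindel\"of property. Suppose $C=\R^n\setminus U$ is nonempty. Then there are $x\in C$ and $r>0$ such that $L=\hull(C\cap\overline B(x,r))$ has $\diam F(L)\le\varepsilon$. The open ball of radius $r$ about $x$ lies in $U\cup L$, so it is good. This contradicts $x\notin U$.
\end{proof}

\subsection{Sufficiency and the Proof of Theorem~\ref{thm:main}}

A \emph{tree of cubes} is a sequence $\Bcal_1,\Bcal_2,\dots$ of countable families of closed cubes, such that the members of each family are pairwise disjoint and each $B\in\Bcal_{j+1}$ lies in a member $B^-$ of $\Bcal_j$, its \emph{parent}. Members of different generations are regarded as distinct, even if they coincide as sets.

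We use two isotopies, which run at the same time. The first sorts the inputs into a tree of cubes, so that the cube an input occupies nearly determines its target value. The second delivers the cubes to those values.

\begin{proposition}[Sorting]\label{prop:sort}
Let $F:\R^n\to\R^m$ be solid and let $\varepsilon_1\ge\varepsilon_2\ge\cdots>0$. There are a tree of cubes, partitions $\{E_B:B\in\Bcal_j\}$ of $\R^n$ into nonempty sets, and an isotopy $\alpha$ such that, for every $j$ and $B\in\Bcal_j$:
\begin{enumerate}
\item $\diam F(E_B)\le\varepsilon_j$, and $E_B\subset E_{B^-}$ if $j\ge2$;
\item for each $x\in E_B$, we have $\alpha_t(x)\in B$ for all sufficiently large $t$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Delivery]\label{prop:deliver}
Let $g:\R^n\to\R^m$ be continuous and let $(\Bcal_j)$ be a tree of cubes. For each $B\in\Bcal_j$, let $\Gamma_B\subset\R^n$ be nonempty and connected, with $\diam g(\Gamma_B)<2^{-j-m-1}$, and with $\Gamma_B\subset\Gamma_{B^-}$ if $j\ge2$. Then there are an isotopy $\beta$ and times $t_B$ such that, for every $j$ and $B\in\Bcal_j$,
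\[
|g(\beta_t(z))-g(y)|_\infty\le4\cdot2^{-j}\qquad\text{for all }t\ge t_B,\ z\in B,\ y\in\Gamma_B.
\]
\end{proposition}

We show how these propositions finish the proof of the theorem before proving them.

\begin{proof}[Proof that 4 implies 1 and 2]
Composing $F$ with an affine right inverse of $g$ preserves solidity, so we may assume $m=n$ and $g=\id$. Apply Proposition~\ref{prop:sort} with $\varepsilon_j=2^{-j-n-2}$. Then apply Proposition~\ref{prop:deliver}, taking for $\Gamma_B$ the convex hull of $F(E_B)$. Put $\Phi_t=\beta_t\circ\alpha_t$.

Given $x$ and $j$, choose $B\in\Bcal_j$ with $x\in E_B$. Then $F(x)\in\Gamma_B$, and $\alpha_t(x)\in B$ for all large $t$. So $|\Phi_t(x)-F(x)|_\infty\le4\cdot2^{-j}$ for all large $t$. As $j$ is arbitrary,
\begin{equation}\label{eq:isotopy}
\lim_{t\to\infty}\Phi_t(x)=F(x)\qquad\text{for every }x\in\R^n.
\end{equation}
Proposition~\ref{prop:track} with $\eta_k=2^{-k}$ gives a control, and a network~\eqref{eq:resnet}, with the same limit.
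\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sort}]
For each $j$, take a countable cover of $\R^n$ by full sets $L$ with $\diam F(L)\le\varepsilon_j$. List the members of all these covers as $L_1,L_2,\dots$. We will sort the inputs by membership in each $L_d$ in turn.

\emph{Step 1: the inductive statement.} For each $d\ge0$ we construct an isotopy $\alpha^d$ and a countable partition $\Ecal_d$ of $\R^n$ into nonempty \emph{cells}. As with cubes, cells of different generations are regarded as distinct. Each cell $E$ carries a half-open cube $P_E\supset E$, a homothety $H_E$ and a closed cube $B_E$. We require:
\begin{enumerate}
\item[(a)] $H_E(\overline{P_E})\subset\intr B_E$, and the cubes $B_E$, $E\in\Ecal_d$, are pairwise disjoint.
\item[(b)] For $d\ge1$, each $E'\in\Ecal_d$ lies in some $E\in\Ecal_{d-1}$, and then $B_{E'}\subset B_E$. Moreover, $E'$ lies in $L_d$ or is disjoint from it.
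\item[(c)] For $d\ge1$, $\alpha^d$ is supported in $\bigcup_{E\in\Ecal_{d-1}}\intr B_E$.
\item[(d)] For $x\in E\in\Ecal_d$, we have $\alpha^d_{t-d}\circ\cdots\circ\alpha^0_t(x)=H_E(x)$ for all large $t$.
\end{enumerate}
Let $\Ecal_0$ consist of the cubes $E=P_E=a+[0,1)^n$, $a\in\Z^n$. Let $H_E$ contract $E$ by the factor $1/4$ about its center, and let $B_E$ be the concentric closed cube of side $1/2$. Lemma~\ref{lem:place} with $O=\R^n$ gives $\alpha^0$.

\emph{Step 2: the inductive step.} Let $d\ge1$ and $E\in\Ecal_{d-1}$. Since $L_d$ is closed, $P_E\setminus L_d$ is the disjoint union of the maximal half-open dyadic subcubes $Q$ of $P_E$ that miss $L_d$. The children of $E$ are the nonempty sets among $E\cap L_d$ and the sets $E\cap Q$.

Choose a closed cube $B'\subset\intr B_E$ with $H_E(\overline{P_E})\subset\intr B'$. The child $E\cap L_d$ keeps $P_E$ and $H_E$, and receives the closed cube $B'$. For the other children put $P_{E\cap Q}=Q$. Choose pairwise disjoint closed cubes $B_{E\cap Q}$ in the nonempty open set $(\intr B_E)\setminus B'$, and homotheties $H_{E\cap Q}$ sending $\overline Q$ into $\intr B_{E\cap Q}$. Then (a) and (b) hold.

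We must now move the cubes $H_E(Q)$ to their new positions without disturbing the set
\[
Z_E=H_E(\overline{P_E}\cap L_d)\subset B'.
\]
This is where fullness is used. By Lemma~\ref{lem:full}, $Z_E$ is full and $O_E=(\intr B_E)\setminus Z_E$ is connected. Both $H_E(Q)$ and $H_{E\cap Q}(Q)$ lie in $O_E$. Apply Lemma~\ref{lem:place} in $\bigcup_EO_E$ to all the cubes $H_E(Q)$ with $E\cap Q\ne\emptyset$, using the homotheties $H_{E\cap Q}\circ H_E^{-1}$. The resulting isotopy $\alpha^d$ satisfies (c). It fixes each point of $H_E(E\cap L_d)\subset Z_E$, so (d) holds for both kinds of children.

\emph{Step 3: conclusion.} Let $\alpha$ be the staggered composition~\eqref{eq:stagger} of the $\alpha^d$, and let $x\in E\in\Ecal_d$. For large $t$, the factors with indices $0,\dots,d$ send $x$ to $H_E(x)\in B_E$. By (a) and (b), the closed cube of any cell of generation at least $d$ lies in $B_E$ or misses it. By (c), every remaining factor therefore preserves $B_E$ at all times. Hence $\alpha_t(x)\in B_E$ for all large $t$.

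Fix $j$. Each $x$ lies in some $L_d$ with $\diam F(L_d)\le\varepsilon_j$, and by (b) so does its cell in $\Ecal_d$. Thus the chain of cells containing $x$ has a first member $E_j(x)$ with $\diam F(E_j(x))\le\varepsilon_j$. If two of the cells $E_j(x)$ are distinct, neither descends from the other. They are then disjoint, and so are their closed cubes. Let $\Bcal_j$ consist of these closed cubes, and let $E_B$ be the cell of $B$. Since $\varepsilon_{j+1}\le\varepsilon_j$, the cell $E_{j+1}(x)$ equals or descends from $E_j(x)$. So $(\Bcal_j)$ is a tree of cubes with the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deliver}]
We will move the cubes in rounds. In round $j\ge1$, the value of $g$ along any trajectory may not cross a grid of mesh $2^{-j}$. This bounds the effect of the round on every point, whether or not it has been placed yet. The grids are shifted against one another, as in the usual covering argument of dimension theory, so that no cube is blocked for long.

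\emph{Step 1: the grids.} Pick $q_B\in\Gamma_B$ for each $B$. Choose $c\in\R$ so that none of the countably many numbers $g_i(q_B)-c$ is a dyadic rational. For $j\ge1$ put
\[
W_j=c+2^{-j}(\Z+\tfrac12),\qquad O_j=\{z\in\R^n:g_i(z)\notin W_j\text{ for }i=1,\dots,m\}.
\]
Each $O_j$ is open and contains every $q_B$. Also,
\begin{equation}\label{eq:small}
|g(z)-g(z')|_\infty\le2^{-j}\qquad\text{if $z,z'$ lie in the same component of }O_j.
\end{equation}
Let $B\in\Bcal_a$. The sets $W_a,\dots,W_{a+m}$ are pairwise disjoint subsets of $c+2^{-a-m-1}\Z$. Each of the $m$ sets $g_i(\Gamma_B)$ has diameter less than $2^{-a-m-1}$, so it meets at most one of them. Hence
\begin{equation}\label{eq:pigeon}
\Gamma_B\subset O_j\qquad\text{for some }j\in\{a,\dots,a+m\}.
\end{equation}

\emph{Step 2: the itinerary of a cube.} For a chain $B_1\supset B_2\supset\cdots$ with $B_j\in\Bcal_j$, define $a_1=1$ and
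\[
a_{j+1}=\begin{cases}j+1&\text{if }\Gamma_{B_{a_j}}\subset O_j,\\ a_j&\text{otherwise.}\end{cases}
\]
By~\eqref{eq:pigeon}, $j-m\le a_j\le j$. The point $p_{B_j}=q_{B_{a_j}}$ depends only on $B_j$. The points $p_{B_j}$ and $p_{B_{j+1}}$ lie in the same component of $O_j$: either they are equal, or both lie in the connected set $\Gamma_{B_{a_j}}\subset O_j$. Since $\Gamma_{B_{a_j}}$ contains $p_{B_j}$ and $\Gamma_{B_j}$, and $a_j\ge j-m$, we also have
\begin{equation}\label{eq:lag}
|g(p_B)-g(y)|_\infty\le2^{-j-1}\qquad(B\in\Bcal_j,\ y\in\Gamma_B).
\end{equation}

\emph{Step 3: the rounds.} For $B\in\Bcal_j$, let $U_B$ be the component of $O_j$ containing $p_B$. Give all members of $\Bcal_1$ a formal parent $*$, and set $O_0=U_*=\R^n$ and $H_*=\id$. By Step 2, the open set $U_{B^-}\cap U_B$ contains $p_B$.

As $B$ ranges over $\Bcal_j$, any two of the sets $U_{B^-}\cap U_B$ are equal or disjoint. Each contains infinitely many disjoint closed cubes. So we can choose homotheties $H_B$ such that the cubes
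\[
H_B(B)\subset U_{B^-}\cap U_B,\qquad B\in\Bcal_j,
\]
are pairwise disjoint for each $j$.

For $j\ge0$, the cubes $H_{B^-}(B)$ with $B\in\Bcal_{j+1}$ are then also pairwise disjoint. Both $H_{B^-}(B)$ and $H_B(B)$ lie in the component $U_{B^-}$ of $O_j$. Lemma~\ref{lem:place} gives an isotopy $\beta^j$, supported in $O_j$, that agrees with $H_B\circ H_{B^-}^{-1}$ on the whole closed cube $H_{B^-}(B)$ after a time depending on $B$. Let $\beta$ be the staggered composition of the $\beta^j$.

Let $B\in\Bcal_j$. After some time $t_B$, the composition of the factors with indices $0,\dots,j-1$ agrees with $H_B$ on $B$, and so maps $B$ into $U_B$. By~\eqref{eq:small}, the factor with index $l\ge j$ changes the value of $g$ by at most $2^{-l}$, at every point and every time. Therefore
\[
|g(\beta_t(z))-g(p_B)|_\infty\le2^{-j}+\sum_{l\ge j}2^{-l}=3\cdot2^{-j}\qquad(z\in B,\ t\ge t_B).
\]
Combining this with~\eqref{eq:lag} proves the proposition.
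\end{proof}

\subsection{General Terminal Maps and the Proof of Theorem~\ref{thm:terminal}}

\begin{proof}[Proof of part 1]
Let $J=[\min_KF,\max_KF]$, and extend $F$ to a continuous, hence solid, map $\R^n\to J$. By the covering condition, $g$ attains both endpoints of $J$. So there is a compact line segment $\Gamma_*$ with $g(\Gamma_*)\supset J$.

Apply Proposition~\ref{prop:sort} with $\varepsilon_j=2^{-j-3}$, and put $J_B=[\inf_{E_B}F,\sup_{E_B}F]$. These intervals lie in $J$ and are nested along the tree. If $\Gamma$ is a compact segment and $[a,b]\subset g(\Gamma)$, then some subsegment has image exactly $[a,b]$: join a closest pair of points of $\Gamma$ at which $g$ takes the values $a$ and $b$. Starting from $\Gamma_*$, we can thus choose nested segments $\Gamma_B$, possibly single points, with $g(\Gamma_B)=J_B$.

Apply Proposition~\ref{prop:deliver} with $m=1$, and put $\Phi_t=\beta_t\circ\alpha_t$. For $x\in E_B$ we have $F(x)\in g(\Gamma_B)$, so $g(\Phi_t(x))\to F(x)$ for every $x$, as in the proof of~\eqref{eq:isotopy}. Finally, choose $\eta_k$ so that moving a point of the compact set $\{\Phi_\theta(x):|x|\le k,\ \theta\in[k,k+1]\}$ by at most $\eta_k$ changes $g$ by at most $2^{-k}$. Proposition~\ref{prop:track} gives the required control.
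\end{proof}

\begin{proof}[Proof of part 2]
Define $g=(g_1,g_2)$ by
\begin{align*}
g_1(z)&=\max\{z_2,-|z_1|\},\\
g_2(z)&=\relu\big(z_1-\relu(-z_2)\big)-\relu\big(-z_1-\relu(-z_2)\big).
\end{align*}
This map is Lipschitz and piecewise linear. It takes the value $(a,b)$ when $z_2=a$ and $z_1=\pm(|b|+\relu(-a))$, with the plus sign if $b\ge0$ and the minus sign otherwise. So it is surjective. Moreover,
\begin{equation}\label{eq:signs}
g_1(z)\ge0\ \text{ if }z_1=0,\qquad\text{and}\qquad z_1g_2(z)\ge0\ \text{ for all }z.
\end{equation}

Let $S$ be the carpet of Example~\ref{ex:carpet}. Put $u=0$ on $S$, and $u=(-1)^l\dist(\cdot,S)$ on the holes deleted at step $l$. Then $u$ is continuous on $[0,1]^n$ and takes both signs in every retained cube. Let $F=(-1,u)$.

Suppose that $g\circ\psi_k\to F$ pointwise. The closed sets
\[
\{x\in S:g_1(\psi_k(x))\le-1/2\text{ for all }k\ge l\},\qquad l\ge1,
\]
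cover $S$. By~\eqref{eq:carpet}, one of them contains $\partial Q$ for a retained cube $Q$. By~\eqref{eq:signs}, for all large $k$ the first coordinate of $\psi_k$ has no zero on the connected set $\partial Q$, so it has constant sign there. This coordinate has no local extremum, so it has the same sign on all of $Q$. By~\eqref{eq:signs} again,
\[
g_2(\psi_k(x))\,g_2(\psi_k(x'))\ge0\qquad\text{for all }x,x'\in Q.
\]
Letting $k\to\infty$ gives $u(x)u(x')\ge0$ for all $x,x'\in Q$, a contradiction.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
The first statement is a case of Theorem~\ref{thm:main}. For the second, take $\Phi$ as in~\eqref{eq:isotopy}. Let $\rho$ be a diffeomorphism of $\R^n$ onto a bounded open ball that equals the identity on $K\cup F(K)$. The maps $\rho\circ\Phi_t\circ\rho^{-1}$, extended by the identity outside the ball, form an isotopy. It converges to $F$ on $K$ and keeps $K$ inside the ball. Proposition~\ref{prop:track} with $\eta_k=2^{-k}$ gives a control whose flow converges to $F$ on $K$ and is bounded on $[0,\infty)\times K$. Convergence in each $L^p(\mu)$ follows by dominated convergence.
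\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:baire}]
Both parts rest on one observation. Let $Z$ be a closed subset of a hyperplane in $\R^N$, $N\ge2$, and let $G:Z\to\R^n$ be a pointwise limit of continuous maps $G_k$. Then the extension of $G$ by zero is solid. Indeed, $\R^N\setminus Z$ is a countable union of closed cubes. The set $Z$ is covered by the compact sets
\[
\{x\in Z:|x|\le l,\ G_k(x)\in D\text{ for all }k\ge l\},
\]
where $l\ge1$ and $D$ ranges over the closed balls with rational center and diameter $\varepsilon$. These sets are full because they lie in a hyperplane.

For part 1, necessity is clear. Sufficiency follows from Theorem~\ref{thm:main} and the observation with $Z=\R^n\times\{0\}$.

For part 2, list $\Z^n$ as $a_1,a_2,\dots$. Identify each point $c$ of the middle-thirds Cantor set $C$ with a sequence $c_1,c_2,\dots\in\{0,1\}^n$, by halving its ternary digits and grouping them in blocks of length $n$. Regard $Z=\bigcup_i(2i+C)$ as a closed subset of the first coordinate axis of $\R^n$. The map
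\[
\pi:Z\to\R^n,\qquad \pi(2i+c)=a_i+\sum_{l\ge1}2^{-l}c_l,
\]
is continuous. It has the right inverse $\iota(x)=2i+c$, where $a_i=\lfloor x\rfloor$ and $c_l=\lfloor2^lx\rfloor\bmod2$, coordinatewise.

On each half-open dyadic cube of side $2^{-l}$, the map $\iota$ varies by at most $3^{-nl}$. Such a cube is a countable union of closed cubes, so $\iota$ is solid. By the observation, the extension $G$ of $F\circ\pi$ by zero is solid as well. Both belong to $\Acal_\Fcal(\infty)$ by Theorem~\ref{thm:main}, and $F=G\circ\iota$.
\end{proof}

\end{document}
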